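# Logarithmic bounds for the number of shapes in Bregman iterates for image deblurring

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Bregman iterations, penalized by the squared $BV$ norm or by the total variation, for periodic planar images observed through a Gaussian blur at $n$ pixels. Representer theorems allow an iterate to consist of about $n$ shapes. We show that far fewer occur. Let arbitrary data be perturbed at each pixel by independent random errors of size $\rho$, with densities of bounded variation. Let each step be solved exactly, with an extreme minimizer chosen if there are several. For bounded data and the $L^2$ or $L^1$ fidelity, with high probability every iterate $u_k$ is piecewise constant and has $O(\log(nk/\rho))$ shapes. As long as the iterates stay bounded in $BV$, the bound is $O(\log(n/\rho)+\log^2k)$ for the Poisson fidelity with data bounded away from zero, and it is polylogarithmic for a class of real analytic fidelities. For the squared norm, test images show that the order $\log k$ cannot be lowered.

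**Key words:** Bregman iteration, iterative regularization, representer theorem, staircasing, convex fidelity, bounded variation.

## 1 Introduction

Bregman iterations restore an image by solving a sequence of regularized problems. The first iterates look like cartoons, and details return as the iteration proceeds. We ask how many pieces the $k$-th iterate has.

Osher et al [12] introduced the method for the total variation and a quadratic fidelity term, and He et al [7] treated the $L^1$ fidelity. Building on Iusem and Resmerita [8], Jung, Resmerita and Vese [9] used the square of a dual norm to handle general convex fidelities. They tested the method on Gaussian blur with Gaussian, Laplace and Poisson noise. These works prove convergence, but do not bound the complexity of the iterates.

For one-step regularization, flat regions were studied by Nikolova [11] and Ring [14]. Garnett et al [6] showed that radial data and radial analytic kernels produce step functions. De Castro et al [5] showed that the number of shapes is stable at low noise under a non-degenerate source condition. In one dimension, Polyanskiy and Wu [13] obtained a logarithmic bound on the number of atoms of the Gaussian mixture maximum likelihood estimator by counting zeros of analytic functions.

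To our knowledge, the best published bound that applies to planar Bregman iterates comes from the representer theorems of Boyer et al [3] and Bredies and Carioni [4]. With $n$ measurements, it gives a solution made of about $n$ characteristic functions.

For periodic Gaussian blur and bounded data, Theorem 4.2 replaces $n$ by $O(\log(nk/\rho))$ for the $L^2$ and $L^1$ fidelities. It gives polylogarithmic bounds for the Poisson fidelity with data bounded away from zero, and for certain analytic fidelities, while the iterates remain bounded. Like [3], it concerns extreme minimizers. The data need only contain an independent random component of size $\rho$, as in the smoothed analysis of Spielman and Teng [15]. No source condition is required, and the noise need not match the fidelity.

For one-step least squares, the link between the dimension of a face and the derivative of the estimator is classical [10], [16]; see also [17] for the infinite dimensional Gaussian setting. It does not directly give a bound for later iterates, because their effective data depend on all previous iterates and are not known to have a density. Our main tool is an energy inequality for the derivative of the whole iteration with respect to the data.

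Section 2 recalls the algorithm. In Section 3, we prove a dimension bound for general operators and convex penalties. Section 4 applies it to deblurring and to cartoon + texture decomposition. Section 5 contains the lower bound.

## 2 Preliminaries

Let $X$ be a Banach space, $K:X\to\mathbb R^n$ a bounded linear operator, and $h:X\to[0,\infty)$ a continuous convex function with $h(0)=0$. We write $y\cdot z$ and $|y|$ for the Euclidean product and norm, and give matrices the associated operator norm. The product $\langle y,z\rangle=y\cdot z/n$, the norms $\|y\|_p$ and the adjoint $K^*$ refer to normalized counting measure.

Let $I,J$ be open intervals. Let $s=s(f,y)\ge0$ be defined on $I\times J$, convex in $y$, and tend to $+\infty$ as $y$ approaches either end of $J$. For $f\in I^n$, put
$$g(u)=\frac1n\sum_{i=1}^n s(f_i,(Ku)_i),$$
with $g(u)=+\infty$ if $Ku\notin J^n$. Fix $\lambda>0$.

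**Algorithm 2.1.** Let $u_0=0$ and $y_0=v_0=0$. For $k\ge1$:

- Choose an extreme point $u_k$ of the set of minimizers of
$$g_k(u)=g(u)+\lambda h(u)-\langle v_{k-1},Ku\rangle,$$
and put $y_k=Ku_k$.
- Choose $v_k\in\mathbb R^n$ such that
$$v_{k-1,i}-v_{k,i}\in\partial_ys(f_i,y_{k,i}),\qquad \xi_k:=K^*v_k/\lambda\in\partial h(u_k).\tag{1}$$

The vector $v_k$ exists by the sum and chain rules. For $h=\frac12\|\cdot\|^2$, this is the method of [9] with exact minimization. If the minimizer is unique, extremality is automatic.

The following facts are standard [8], [12]. Write $D_k(w)=h(w)-h(u_k)-\xi_k(w-u_k)\ge0$.

**Proposition 2.2.** *Any two pairs $(y_j,v_j)$, $(y_l',v_l')$ produced by the algorithm, possibly from different data, satisfy*
$$(v_j-v_l')\cdot(y_j-y_l')\ge0.\tag{2}$$
*The sequence $g(u_k)$ is nonincreasing, and for every $w\in X$,*
$$\lambda D_k(w)+\sum_{j=1}^kg(u_j)\le\lambda h(w)+kg(w),\qquad \lambda h(u_k)\le\langle v_k,y_k\rangle.\tag{3}$$

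**Proof:** Inequality (2) is the monotonicity of $\partial h$. Together with (1), it gives
$$g(u_{j-1})-g(u_j)\ge\langle v_j-v_{j-1},y_j-y_{j-1}\rangle\ge0.$$
Next,
$$D_j(w)-D_{j-1}(w)=-D_{j-1}(u_j)+(\xi_j-\xi_{j-1})(u_j-w)\le\frac{g(w)-g(u_j)}\lambda.$$
Summation gives the first part of (3). The second is $D_k(0)\ge0$. □

Define the set of flat directions at $u$ by
$$F(u)=\{w\in X:\ h(u+tw)=h(u)\text{ for all small }|t|\}.$$
By convexity, $w\in F(u)$ as soon as $h(u\pm tw)\le h(u)$ for one $t>0$. Hence $F(u)$ is a linear space. The subgradient inequality shows that $\xi_k$ vanishes on $F(u_k)$, so
$$\xi_k\in\partial h(u_k+tw)\qquad\text{for }w\in F(u_k)\text{ and small }|t|.\tag{4}$$
If also $Kw=0$, then $u_k\pm tw$ both minimize $g_k$. Extremality therefore implies that $K$ is injective on $F(u_k)$.

## 3 A dimension bound for ill-posed operator equations

In this section, we work under the following conditions.

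**Assumptions (A)**

- The function $s$ is of class $C^3$, with $s_{yy}>0$ and $s_{fy}<0$.
- Algorithm 2.1 is well defined for every $f\in I^n$.

Introduce the positive diagonal matrices
$$H_j=\operatorname{diag}s_{yy}(f_i,y_{j,i}),\qquad G_j=-\operatorname{diag}s_{fy}(f_i,y_{j,i}),\qquad \bar G_j=G_1+\dots+G_j.$$

**Lemma 3.1.** *Under (A), the vectors $y_j,v_j$ are uniquely determined, locally Lipschitz functions of $f$. Suppose that $y_1,\dots,y_k$ have derivatives $z_1,\dots,z_k$ at $f$ in a direction $e$. Then the derivatives $b_j$ of $v_j$ satisfy $b_0=0$ and*
$$b_j=b_{j-1}+G_je-H_jz_j,\qquad b_j\cdot z_j\ge0,\qquad b_k\perp KF(u_k).\tag{5}$$

**Proof:** Denote by $\Delta$ the difference between runs with data $f'$ and $f$, and apply $s_y$ componentwise. By (1) and (2),
$$\Delta y_j\cdot\big(s_y(f',y_j')-s_y(f',y_j)\big)\le|\Delta y_j|\big(|\Delta v_{j-1}|+|s_y(f',y_j)-s_y(f,y_j)|\big).$$
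When $f,f'$ and $y_j$ range over compact subsets of $I^n$ and $J^n$, the left side is at least $c\min(|\Delta y_j|^2,|\Delta y_j|)$ for some $c>0$. By induction on $j$, this yields uniqueness, then continuity (keeping $f$ fixed), and then local Lipschitz continuity.

The first two relations in (5) follow by differentiating (1) and (2). For $w\in F(u_k)$, monotonicity and (4) give
$$\Delta v_k\cdot(\Delta y_k\mp tKw)\ge0$$
with a fixed $t>0$. Take $f'=f+\theta e$, divide by $\theta$ and let $\theta\downarrow0$. This gives $b_k\cdot Kw=0$. □

Fix $k$ and a datum $f^0\in I^n$. A superscript $0$ marks quantities computed from $f^0$. Choose $r\in(0,1]$ and a closed rectangle $\mathcal R\subset I\times J$, possibly unbounded, containing the squares of half-side $r$ centered at all points $(f^0_i,y^0_{j,i})$, $1\le j\le k$. Let $A\ge1$ be such that, on $\mathcal R$,

- $s_{yy}$ and $-s_{fy}$ take values in $[1/A,A]$;
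- $\log s_{yy}$ and $s_{fy}$ are $A$-Lipschitz for the maximum norm.

Finally, put
$$T=\sum_{j=2}^k\|\log H_j^0-\log H_{j-1}^0\|.$$

**Proposition 3.2.** *Assume (A) and let $L\ge A^2ke^{T+2A}$. Let $Q\ni f^0$ be a closed axis-parallel cube of side $a\le r/(2kL\sqrt n)$.*

*i) For $f\in Q$ and $1\le j\le k$, all pairs $(f_i,y_{j,i})$ belong to $\mathcal R$.*

*ii) Let $P$ be an orthogonal projection of rank at most $d$. Let $W\subset\mathbb R^n$ be a subspace and $\Pi$ the orthogonal projection onto $W^\perp$. Set*
$$\epsilon=\max_{1\le j\le k}\max_{f\in Q}|y_j-Py_j|,\qquad \eta=\max_{1\le j\le k}\|\Pi G_j^0P\|.$$
*Then $\dim F(u_k)\le\dim W$, for every choice of $u_k$, outside a subset of $Q$ of relative measure at most*
$$4L^4\left(n^2a+d\eta+\frac{n\epsilon}a\right).$$

**Proof:** First, we control the iteration on $Q$. Put $|w|_j^2=w\cdot H_j^{-1}w$. Suppose that $f\in Q$ satisfies
$$\|y_j-y_j^0\|_\infty\le r/k\qquad(1\le j\le k).\tag{6}$$
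Then $\|\log H_j-\log H_j^0\|\le A/k$. For $j\ge2$, it follows that
$$|w|_j^2\le e^{\tau_j}|w|_{j-1}^2,\qquad \tau_j:=\|\log H_j^0-\log H_{j-1}^0\|+2A/k.$$
The numbers $\tau_j$ do not depend on $f$, and $\prod_j e^{\tau_j}\le\Gamma:=e^{T+2A}$. By (5),
$$|b_j|_j^2+|H_jz_j|_j^2\le|b_{j-1}+G_je|_j^2.$$
Since $|G_je|_j\le A^{3/2}|e|$, induction gives $|b_{j-1}+G_je|_j\le j\Gamma^{1/2}A^{3/2}|e|$. Hence $|z_j|\le L|e|$.

Now follow the segment from $f^0$ to any point of $Q$. The maps $y_j$ are Lipschitz along it, and as long as (6) holds,
$$|y_j-y_j^0|\le L\sqrt n\,a\le r/(2k).$$
By continuity, (6) and this estimate hold throughout $Q$, which proves i). Moreover, the Jacobians $Z_j=Dy_j$ exist almost everywhere in $Q$, and
$$\|Z_j\|\le L,\qquad\|\bar G_j-\bar G_j^0\|\le kAL\sqrt n\,a.\tag{7}$$

Next, we derive the energy inequality. At a point of differentiability, define
$$p_j=\bar G_je-b_j=\sum_{l=1}^jH_lz_l.$$
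This is the part of the perturbation that the iterates have absorbed. We have
$$|p_{j-1}|_j^2=|p_j-H_jz_j|_j^2\ge|p_j|_j^2-2p_j\cdot z_j,$$
and $p_j\cdot z_j\le\bar G_je\cdot z_j$ by (5). Let $\mathcal E_j$ be the sum of $|p_j|_j^2$ as $e$ runs through an orthonormal basis of $W^\perp$. With $\mathcal E_0=\tau_1=0$, we obtain
$$\mathcal E_j\le e^{\tau_j}\mathcal E_{j-1}+2\operatorname{tr}(\Pi\bar G_jZ_j).\tag{8}$$

Split the trace as
$$\operatorname{tr}\big(\Pi(\bar G_j-\bar G_j^0)Z_j\big)+\operatorname{tr}\big(\Pi\bar G_j^0PZ_j\big)+\operatorname{tr}\big(\Pi\bar G_j^0(Z_j-PZ_j)\big).$$
By (7), the first term is at most $kn^{3/2}AL^2a$. The second involves a matrix of rank at most $d$, so it is at most $kdL\eta$.

The third term is small on average. Indeed, the $i$-th column of $Z_j-PZ_j$ is the derivative of $y_j-Py_j$ with respect to $f_i$. Its mean over $Q$ therefore has length at most $2\epsilon/a$. Since $\Pi\bar G_j^0$ is constant on $Q$, the third term has mean at most $2knA\epsilon/a$. Averaging (8) and iterating, we find
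$$\frac1{|Q|}\int_Q\mathcal E_k\,df\le2k^2\Gamma\left(n^{3/2}AL^2a+dL\eta+\frac{2nA\epsilon}a\right).\tag{9}$$

Finally, suppose that $\dim F(u_k)>\dim W$ at a point of differentiability. Since $K$ is injective on $F(u_k)$, there is a unit vector $e\in W^\perp$ with $\bar G_ke\in KF(u_k)$. For this direction, (5) gives $b_k\perp\bar G_ke$. Thus $|p_k|\ge|\bar G_ke|\ge k/A$, and $\mathcal E_k\ge k^2/A^3$. Assertion ii) follows from (9), Markov's inequality and $A^4\Gamma\le L^2$. □

## 4 The number of shapes in restored images

Let $\Omega=\mathbb R^2/\mathbb Z^2$ and $X=BV(\Omega)$, with $\|u\|=\int_\Omega|u|\,dx+|Du|(\Omega)$. We consider either penalty
$$h(u)=\tfrac12\|u\|^2\qquad\text{or}\qquad h(u)=|Du|(\Omega).$$

A set of finite perimeter is *indecomposable* if it cannot be split into two sets of positive area whose perimeters add up to its own. We use the decomposition theorem of [1], in the form [2] that covers the torus. Up to null sets, every set of finite perimeter has a unique partition into at most countably many indecomposable components with additive perimeters. Each of its indecomposable subsets lies in one component.

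If $u\in BV(\Omega)$ takes finitely many values, its *shapes* are the components of the sets $\{u>t\}$ and $\{u<-t\}$, $t>0$. Let $m(u)$ be the number of distinct shapes. Put $m(u)=\infty$ if the essential range of $u$ is infinite. When $m(u)$ is finite, $u$ is a linear combination of the characteristic functions of its shapes and has at most $m(u)$ nonzero gray values.

**Lemma 4.1.** *For either penalty, $m(u)\le1+\dim F(u)$.*

**Proof:** Let $\mathcal N(u)$ denote $\|u\|$ or $|Du|(\Omega)$, according to the penalty. By the coarea formula, $\mathcal N(u)=\int_{\mathbb R}\omega(t)\,dt$, where $\omega(t)=\mathcal N(\chi_{\{u>t\}})$ for $t>0$ and $\omega(t)=\mathcal N(\chi_{\{u<t\}})$ for $t<0$. If $\psi$ is Lipschitz, $\psi(0)=0$ and $|\theta|$ is small, then
$$\mathcal N(u+\theta\psi(u))=\mathcal N(u)+\theta\int_{\mathbb R}\psi'\omega\,dt.$$
If the essential range of $u$ is infinite, the functions $\psi(u)$ span an infinite dimensional space. One linear condition on $\psi$ puts $\psi(u)$ in $F(u)$, so $\dim F(u)=\infty$.

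Otherwise $u=\sum_Ec_E\chi_E$, summed over the shapes, with $c_E\ne0$ and $\mathcal N(u)=\sum_E|c_E|\mathcal N(\chi_E)$. By the triangle inequality, a finite sum $\sum\gamma_E\chi_E$ belongs to $F(u)$ whenever
$$\sum\operatorname{sign}(c_E)\gamma_E\,\mathcal N(\chi_E)=0.$$
It remains to show that the $\chi_E$ are linearly independent.

Any two shapes are nested or disjoint. In a nontrivial finite sum, take a maximal shape $E$ with $\gamma_E\ne0$, and let $t_E$ be the least value of $|u|$ on $E$. At any level $t<t_E$, the set $E$ lies in a single component. Hence every strictly smaller shape comes from a level $t\ge t_E$ and misses $\{|u|=t_E\}$. The sum therefore equals $\gamma_E$ on $E\cap\{|u|=t_E\}$, which has positive area. □

### 4.1 Deblurring with general fidelity terms

Let $x_1,\dots,x_n$ be the points of the uniform $q\times q$ grid in $\Omega$, with $n=q^2$. Define
$$(Ku)_i=(\kappa*u)(x_i),\qquad \hat\kappa(\nu)=e^{-\sigma|\nu|^2}\quad(\nu\in\mathbb Z^2),$$
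where $\sigma>0$ is fixed. The letters $c,C$ denote positive constants that may change from line to line.

Since $K1=1$, the Poincaré inequality gives
$$\|u\|\le C(1+h(u)+\|Ku\|_\infty).\tag{10}$$
The function $\lambda h(u)-\langle v_{k-1},Ku\rangle$ is bounded below by (1). Thus, on a sublevel set of $g_k$, first $Ku$, then $h(u)$, and then $\|u\|$ are bounded. The minimizers form a nonempty compact convex subset of $L^1(\Omega)$, which has extreme points. Hence Algorithm 2.1 is well defined.

**Assumption (N).** The data have the form $f=\tilde f+\zeta$. The vector $\tilde f$ is arbitrary, deterministic or random. The variables $\zeta_i$ are independent of one another and of $\tilde f$, and each has a density with total variation at most $1/\rho$, where $0<\rho\le1$.

Examples are Gaussian noise of standard deviation $\rho$, Laplace noise of scale $\rho$, and uniform noise on $[-\rho,\rho]$. The vector $\tilde f$ may consist of normalized Poisson counts, with $\zeta$ an arbitrarily small read-out noise.

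**Theorem 4.2.** *Assume (N). Let $0<\alpha<1$ and $\beta,U\ge1$, and put*
$$\Lambda_k=\log\frac{2nk\beta}{\alpha\rho}.$$
*For either penalty, each statement below holds with probability at least $1-\alpha$, simultaneously for all $k\ge1$ and all choices in Algorithm 2.1.*

*i) Let $s=\frac12(f-y)^2$. If $\|f\|_\infty\le\beta$, then $m(u_k)\le C\Lambda_k$.*

*ii) Let $s=|f-y|$. If $\|f\|_\infty\le\beta$, then $m(u_k)\le C\Lambda_k$.*

*iii) Let $s=f\log(f/y)-f+y$, with $I=J=(0,\infty)$. If $1/\beta\le f_i\le\beta$ for all $i$ and $\max_{j\le k}\|u_j\|\le U$, then*
$$m(u_k)\le C\big(\Lambda_k+\log^2(2k/\alpha)\big).$$

*iv) Let $s$ satisfy (A) with $I=J=\mathbb R$. If $\|f\|_\infty\le\beta$ and $\max_{j\le k}\|u_j\|\le U$, then $m(u_k)\le Ck\Lambda_k$. For real analytic $s$, this bound can be replaced by $C\Lambda_k^3$.*

*The constant depends only on $\sigma,\lambda$ in i) and ii), and also on $s,\beta,U$ in iii) and iv).*

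**Remark 4.3.** Because the bounds are simultaneous in $k$, they apply to data-dependent stopping rules. For the squared norm, $D_j(w)\ge\frac12(\|u_j\|-\|w\|)^2$, so (3) gives
$$\max_{j\le k}\|u_j\|\le2\|u_*\|+\sqrt{2kg(u_*)/\lambda}\tag{11}$$
for any image $u_*$. Both stopping rules analyzed in [9] keep $kg(u_*)$ bounded when $u_*$ is the true image. The norm condition in iii) and iv) therefore holds up to the stopping index.

We begin the proof with estimates common to all cases. Let $\mathcal T_M\subset\mathbb R^n$ consist of the restrictions to the grid of real trigonometric polynomials with frequencies $|\nu|_\infty\le M$. Its dimension is at most $d_M=(2M+1)^2$. Truncating the Fourier series of $\kappa*u$ gives
$$\operatorname{dist}_\infty(Ku,\mathcal T_M)\le\epsilon_M\|u\|,\qquad\epsilon_M=Ce^{-\sigma M^2/2}.\tag{12}$$
By (3) and (10),
$$\|u_j\|\le C(1+\|v_j\|_\infty)(1+\|y_j\|_\infty).\tag{13}$$

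In cases i) and ii), the inequality $g(u_j)\le g(0)$ implies $\|y_j-f\|_\infty\le n\|f\|_\infty$. Hence $\|v_j\|_\infty\le j(1+n\|f\|_\infty)$. For $\|f\|_\infty\le\beta+1$, we conclude that
$$\max_{j\le k}\|u_j\|\le U_1:=Ckn^2\beta^2.\tag{14}$$

From now on, condition on $\tilde f$ and fix $k$. It suffices to bound the probability of failure at step $k$ by $\alpha_k=\alpha/(2k^2)$. Call a datum *admissible* if it satisfies the hypotheses of the case under consideration for some run of the algorithm.

**Lemma 4.4.** *Suppose that Proposition 3.2 applies at every admissible $f^0$, with constants $r,A$ and with $T\le C\log(2k)$. Suppose also that (14) holds on the corresponding cubes. Then there are $M$ and $\eta_k\in(0,1)$, satisfying*
$$d_M\le C\Lambda_k,\qquad\log(1/\eta_k)\le C\log(2kd_M/\alpha),$$
*with the following property. Let $P$ project orthogonally onto $\mathcal T_M$. If every admissible $f^0$ has a subspace $W$ with $\dim W\le D$ and $\eta\le\eta_k$, then*
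$$\mathbb P\big(f\text{ is admissible and }\dim F(u_k)>D\big)\le\alpha_k.$$

**Proof:** We may take $L=(2k)^C$. Put
$$a=\frac{r\rho\alpha_k}{16kL^4n^2},\qquad\eta_k=\frac{\alpha_k}{16L^4d_M},$$
where $M$ is the least positive integer with $4L^4n^{3/2}\epsilon_MU_1/a\le\alpha_k/4$. The asserted bounds on $d_M$ and $\eta_k$ follow.

Tile $\mathbb R^n$ by cubes of side $a$. Apply Proposition 3.2 in each cube that contains an admissible datum. Since $\epsilon\le\sqrt n\,\epsilon_MU_1$, the exceptional set occupies at most a fraction $3\alpha_k/4$ of that cube.

Averaging the density of $f_i$ over intervals of length $a$ changes it by at most $a/\rho$ in $L^1$. Thus averaging the product density over the cubes changes it by at most $na/\rho\le\alpha_k/4$. Adding the two bounds proves the lemma. □

#### 4.1.1 Gaussian fidelity

Here $H_j$ and $G_j$ are the identity. We take $\mathcal R=\mathbb R^2$, $A=r=1$ and $T=0$, and (14) holds on the cubes. The choice $W=\mathcal T_M$ gives $\eta=0$. Lemmas 4.4 and 4.1 yield $m(u_k)\le1+d_M$, which proves i). □

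#### 4.1.2 Laplace fidelity

This fidelity is not smooth, and we argue differently. Let $\mathcal I=\{i:y_{k,i}=f_i\}$. If $w\in F(u_k)$ and $Kw$ vanishes on $\mathcal I$, then $t\mapsto g_k(u_k+tw)$ is affine near zero. It is constant there because $u_k$ is a minimizer, so extremality gives $w=0$. Hence
$$\dim F(u_k)\le\#\mathcal I.$$

By (12), the set $\{Ku:\|u\|\le U_1\}$ lies within distance $\epsilon_MU_1$ of a ball of radius $CU_1$ in $(\mathcal T_M,\|\cdot\|_\infty)$. It can therefore be covered by $(C/\epsilon_M)^{d_M}$ cubes of side $4\epsilon_MU_1$. The density of each $f_i$ is at most $1/\rho$. A union bound over these cubes and over all sets of $2d_M$ pixels gives
$$\mathbb P\big(f\text{ is admissible and }\#\mathcal I\ge2d_M\big)\le n^{2d_M}\Big(\frac C{\epsilon_M}\Big)^{d_M}\Big(\frac{4\epsilon_MU_1}\rho\Big)^{2d_M}.$$
The right side is at most $(Cn^2U_1^2\epsilon_M/\rho^2)^{d_M}$. This is below $\alpha_k$ for some $M$ with $d_M\le C\Lambda_k$. Lemma 4.1 now proves ii). □

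#### 4.1.3 Poisson fidelity

Here $s_{yy}=f/y^2$ and $-s_{fy}=1/y$. Consider an admissible datum $f^0$, and omit the superscript. For $j\le k$, the functions $\phi_j=\kappa*u_j$ are entire. They and their first two derivatives are bounded by $C$ on $|\operatorname{Im}x|\le1$.

First, we bound $y_j$ from below. The subgradient inequality gives $|\xi_j(1)|\le\max_\pm h(u_j\pm1)\le C$. Testing (1) with the constant image yields
$$\frac1n\sum_i\frac{f_i}{y_{j,i}}=1+\lambda(\xi_j-\xi_{j-1})(1)\le C.$$
Let $\mu>0$ be the smallest entry of $y_j$, attained at a pixel $x$. Comparison with the neighboring pixels gives $|\nabla\phi_j(x)|\le C/q$. Hence $\phi_j(x+z)\le\mu+C_0|z|^2$ for $z\in q^{-1}\mathbb Z^2$. Comparing the sum with an integral, we obtain
$$C\beta\ge\frac1n\sum_i\frac1{y_{j,i}}\ge\int_{[0,1]^2}\frac{dz}{\mu+C_0|z|^2}\ge\frac\pi{4C_0}\log\Big(1+\frac{C_0}\mu\Big).$$
Thus $\mu\ge c$. We can therefore choose a fixed compact rectangle $\mathcal R$ and constants $r,A$. Proposition 3.2 i) gives $\|v_j\|_\infty\le Ck$ on the corresponding cubes, so (14) follows from (13).

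Next, we estimate $T$. Strong convexity on $\mathcal R$, together with (1) and (2), gives
$$g(u_{j-1})-g(u_j)\ge\frac1{2A}\|y_j-y_{j-1}\|_2^2\qquad(2\le j\le k).$$
Summation by parts and (3) with $w=u_k$ imply
$$\sum_{j=2}^k(j-1)\|y_j-y_{j-1}\|_2^2\le2A\sum_{j=1}^k\big(g(u_j)-g(u_k)\big)\le2A\lambda h(u_k)\le C.\tag{15}$$
Orthogonality of the characters of the grid gives $\|p\|_\infty\le(2l+1)\|p\|_2$ for $p\in\mathcal T_l$. Using (12) with $l$ of order $\sqrt{\log(2k)}$, we get
$$\|Kw\|_\infty\le C\sqrt{\log(2k)}\,\|Kw\|_2+\|w\|/k.$$
By (15) and the Cauchy–Schwarz inequality,
$$T\le A\sum_{j=2}^k\|y_j-y_{j-1}\|_\infty\le C\sqrt{\log(2k)}\Big(\sum_{j=2}^k\frac1{j-1}\Big)^{1/2}+2AU\le C\log(2k).\tag{16}$$
Thus Lemma 4.4 applies.

It remains to choose $W$. We may assume that $n$ exceeds a fixed constant, since $\dim F(u_k)\le n$ always. Then $\phi_j\ge c$ on all of $\Omega$, and $1/\phi_j$ is holomorphic and uniformly bounded in a fixed complex strip. It is therefore within $Ce^{-cN}$ of a trigonometric polynomial of degree $N$.

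The matrix $G_j$ is multiplication by $1/\phi_j$. Hence $W=\mathcal T_{M+N}$ gives $\eta\le Ce^{-cN}$. We obtain $\eta\le\eta_k$ with $N\le C\log(2kd_M/\alpha)$, and then
$$\dim W\le(2M+2N+1)^2\le C\big(\Lambda_k+\log^2(2k/\alpha)\big).$$
Lemma 4.1 completes the proof of iii). □

#### 4.1.4 Other convex fidelities

In case iv), admissibility gives $\|y_j^0\|_\infty\le C$, so a fixed compact rectangle $\mathcal R=I_0\times J_0$ is again available. The derivations of (14) and (16) in Section 4.1.3 apply unchanged. The choice
$$W=G_1^0\mathcal T_M+\dots+G_k^0\mathcal T_M$$
has $\eta=0$ and $\dim W\le kd_M$. This proves the first bound.

Suppose that $s$ is real analytic. As before, we may assume that $n$ is large, so that $\phi_j=\kappa*u_j^0$ maps $\Omega$ into $J_0$. The functions $(t,x)\mapsto s_{fy}(t,\phi_j(x))$ extend holomorphically, with a common bound, to a fixed complex neighborhood of $I_0\times\Omega$. Truncating their Chebyshev expansions in $t$ and Fourier expansions in $x$ at degree $N$ causes an error of at most $Ce^{-cN}$. Take
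$$W=\operatorname{span}\big\{\big((f_i^0)^lp_i\big)_{i=1}^n:\ 0\le l\le N,\ p\in\mathcal T_{M+N}\big\}.$$
Then $\eta\le Ce^{-cN}\le\eta_k$ for some $N\le C\Lambda_k$, and $\dim W\le(N+1)d_{M+N}\le C\Lambda_k^3$. This completes the proof of Theorem 4.2. □

An example covered by the analytic case is the smoothed $L^1$ fidelity $s=\sqrt{\theta^2+(f-y)^2}$ with fixed $\theta>0$.

### 4.2 Deblurring by cartoon + texture decomposition

Following [9], take $X=BV(\Omega)\times H^{-1}(\Omega)$, the operator $(u,w)\mapsto K(u+w)$, the quadratic fidelity, and
$$h(u,w)=\tfrac12\|u\|^2+\tfrac\gamma2\|w\|_{H^{-1}}^2,\qquad\gamma>0.$$
The minimizers of each step form a nonempty convex weakly* compact set, so the algorithm is well defined.

**Corollary 4.5.** *Under (N), statement i) of Theorem 4.2 holds for the cartoon components $u_k$ of the iterates $(u_k,w_k)$, with $C$ depending also on $\gamma$.*

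**Proof:** Inequality (10) is immediate for the product norm. Inequality (12) holds because $|\hat w(\nu)|\le C(1+|\nu|)\|w\|_{H^{-1}}$. The proof of i) therefore bounds $\dim F(u_k,w_k)$ by $C\Lambda_k$. This space contains $F(u_k)\times\{0\}$, and Lemma 4.1 applies. □

## 5 A lower bound on test images

**Proposition 5.1.** *Let $h=\frac12\|\cdot\|^2$, and use the Gaussian, Laplace or Poisson fidelity. There are $c,k_0>0$, depending only on $\sigma,\lambda$, with the following property. For each $k\ge k_0$ there is an image $u_*\ge1$ with $\|u_*\|\le9$ such that*
$$m(u_k)\ge c\log k$$
*whenever $n\ge k$ and $\|f-Ku_*\|_\infty\le1/k$.*

**Proof:** First, consider any $u_*\ge1$ with $\|u_*\|\le9$, and put $w=u_k-u_*$. The Poisson fidelity satisfies
$$\frac{(f-y)^2}{2\max(f,y)}\le s(f,y)\le\frac{(f-y)^2}y.$$
Thus $g(u_*)\le1/k$ in all three cases. By (11) and (3),
$$\max_{j\le k}\|u_j\|\le U:=18+\sqrt{2/\lambda},\qquad g(u_k)\le C/k.$$
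It follows that $\|Kw\|_1\le Ck^{-1/2}$.

Let $M=\lfloor\sqrt{\log k/(8\sigma)}\rfloor$. For large $k$, we have $1\le M\le q/2$. Taking the discrete Fourier transform of $Kw$ and bounding the aliased frequencies gives
$$e^{-\sigma|\nu|^2}|\hat w(\nu)|\le\|Kw\|_1+Ce^{-\sigma n/8}\qquad(|\nu|_\infty\le M).$$
Hence these Fourier coefficients are at most $Ck^{-1/4}$. Let $\mathcal J_M$ be a Jackson kernel, that is, a nonnegative trigonometric polynomial of degree at most $M$ with integral one and first absolute moment at most $C/M$. Then
$$\|w\|_{L^1}\le\|\mathcal J_M*w\|_{L^1}+\frac CM|Dw|(\Omega)\le\frac{C_1}M,\tag{17}$$
where $C_1$ depends only on $\sigma,\lambda$.

Now we choose the image. Put $\theta=1/(96U)$ and $N=\lfloor\theta M/(12C_1)\rfloor$. Divide $\Omega$ into $N^2$ equal square cells. Let $E_*$ be the union of the discs of radius $\theta/N$ at their centers, and set
$$u_*=1+\frac{\chi_{E_*}}{\theta N}.$$
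Then $|Du_*|(\Omega)=2\pi$ and $\|u_*\|\le9$. By the coarea formula and (17), some level $t$ in the middle third between the two values of $u_*$ gives a set $E=\{u_k>t\}$ with
$$\operatorname{Per}(E)\le3U\theta N,\qquad|E\triangle E_*|\le3C_1\theta N/M.$$
Consequently, in at least $N^2/2$ cells the perimeter of $E$ is at most $1/(8N)$ and the area of $E\triangle E_*$ is at most $(\theta/N)^2$.

Fix such a cell. The set $E$ meets its central disc in positive area. Consider the concentric circles with radii between $1/(4N)$ and $1/(2N)$. By slicing, the radii for which $\chi_E$ is nonconstant on the circle have measure at most $1/(16N)$. By the area bound, the radii for which the circle lies in $E$ have measure at most $2\theta^2/(\pi N)<1/(16N)$.

Thus $E$ has zero trace on the circle for a set of radii of positive measure. Cutting along almost any such circle adds no perimeter, so no component of $E$ has area on both sides of it. The cell therefore contains a component of $E$. We conclude that $m(u_k)\ge N^2/2\ge c\log k$. □

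Take $n$ comparable to $k$ and uniform noise on $[-1/k,1/k]$. The hypotheses of Theorem 4.2 then hold with fixed $\beta,U$, and $\Lambda_k$ is comparable to $\log k$ for fixed $\alpha$. In this regime, bounds i) and ii) have the optimal order for the squared norm.

## 6 Conclusion

For periodic Gaussian blur and bounded, randomly perturbed data, the extreme Bregman iterates for the $L^2$ and $L^1$ fidelities are, with high probability, cartoons with logarithmically many shapes. Polylogarithmic bounds hold for the Poisson and analytic fidelities under the additional conditions of Theorem 4.2. The underlying estimate, Proposition 3.2, applies to general convex penalties.

Three questions remain open here. For the Poisson fidelity, there is a gap between $\log k$ and $\log^2k$. Zero photon counts are not covered. Finally, we do not know whether a logarithmic bound holds in $BV$ for every datum, without a random perturbation.
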